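# A Short Proof of the *KL* Estimate for the Inviscid Microscopic Model of Bidirectional Cruise-Controlled Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Theodosis and Papageorgiou proved a *KL* estimate for a finite string of vehicles on an open road, driven by a bidirectional inviscid cruise controller with a convex repulsive potential of finite range. We give a short, self-contained proof under the same hypotheses. On each sublevel set of the energy, a strict Lyapunov function is obtained by multiplying the energy by an affine function of the speeds. This function satisfies a differential inequality that integrates in closed form, so no compactness argument or abstract construction of a *KL* function is needed. The estimate is explicit and shows that the energy is $O(1/t)$. We also show that every solution converges to a single equilibrium point.

## 1. Introduction

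Under bidirectional Adaptive Cruise Control (ACC), a vehicle reacts to the vehicle behind it as well as to the one ahead. Karafyllis, Theodosis and Papageorgiou [1] studied such a model, obtained by restricting their lane-free controller [2] to a line. Neighboring vehicles repel each other, and a state-dependent friction drives all speeds to a set-point. The equilibria form an unbounded set, and the derivative of the energy $H$ also vanishes at points outside this set. Uniform convergence therefore does not follow directly from the energy balance.

The main stability result of [1], its Theorem 2.3, is a *KL* estimate with respect to two measures, in the sense of [3]. The proof has three stages. First, the energy is corrected by products of forces and speeds, with weights $4^i$, to produce a strict Lyapunov function $W$. Second, the spacings are truncated and $-\dot W$ is minimized over a family of compact sets. Third, the resulting function is replaced by a locally Lipschitz minorant, to which a general comparison lemma is applied. We know of no other proof for this model. The later paper [4] gives *KL* estimates for a different controller, which also measures relative speeds, and formulates the compactness step as a general lemma.

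This paper replaces the three stages by one computation with the weighted momentum $M=\lambda\sum_i i\,v_i$, where $v_i$ is the speed of vehicle $i$ and $\lambda$ is the range of the potential.

- The forces telescope in $\dot M$, and by convexity their sum dominates the potential energy.
- Hence, on a sublevel set of $H$ and for a large constant $A$, the product $E=(A+2M)H$ satisfies $\dot E\le -H^2$.
- The speeds are bounded, so $E$ is comparable to $H$, and $1/E$ grows at least linearly in time.

The forces are never differentiated in this computation, and no invariance principle is used. For fixed energy, the constants in the decay estimate for $H$ are polynomial in the number of vehicles.

The general devices involved are classical. Turning a weak Lyapunov function into a strict one by means of auxiliary functions goes back to Matrosov; see [5], and see [6] for damped chains. Algebraic decay through a differential inequality for a perturbed energy is familiar from damped wave equations, for instance [7]. Testing a momentum equation against a monotone weight is the idea behind virial and Morawetz estimates [8]. Our contribution is the choice of $M$ and $E$ for this model. The energy identity, the elementary bounds on its sublevel sets and the comparison of the energy with the distance to the equilibria come from [1], and are proved again below. The macroscopic result of [1] is independent of its *KL* estimate and is not considered here.

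Section 2 contains the model and all statements. Section 3 shows that the exponent in the rate $1/t$ cannot be increased for the whole class of potentials. The proofs are in Section 4, and Section 5 concludes.

**Notation.**

* $\Re_+=[0,+\infty)$. The norm $|\cdot|$ and the distance $dist$ are Euclidean, and $x^+=\max(x,0)$.
* A function $a:\Re_+\to\Re_+$ is of class $K$ if it is continuous, strictly increasing and zero at zero. It is of class $K_\infty$ if it is also unbounded.
* A continuous function $\sigma:\Re_+\times\Re_+\to\Re_+$ is of class $KL$ if each $\sigma(\cdot,t)$ is of class $K$ and each $\sigma(r,\cdot)$ is non-increasing with limit zero.
* A dot over a function of the state denotes its derivative along the model.

## 2. The Microscopic Inviscid ACC Model

### *2.1. Description of the model*

The hypotheses are those of [1]. Fix $n\ge2$, $\mu>0$, $0<v^*<v_{\max}$ and $0<L<\lambda$. The potential $V\in C^2((L,+\infty);\Re_+)$ satisfies

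$$\lim_{x\to L^+}V(x)=+\infty,\qquad V''\ge0,\qquad V'<0\ \text{ on }(L,\lambda),\qquad V=0\ \text{ on }[\lambda,+\infty). \tag{2.1}$$

Let $f\in C^1(\Re)$ be non-decreasing with $f(x)\ge x^+$, and put

$$g(x)=\frac{f(x)}{v_{\max}-v^*}+\frac{f(x)-x}{v^*}.$$

This is formula (2.4) of [1], rearranged. Both fractions are non-negative, so

$$g(x)\ge0,\qquad -v^*g(x)\le x\le (v_{\max}-v^*)g(x),\qquad\text{for all }x\in\Re. \tag{2.2}$$

The state consists of the spacings $s=(s_2,\dots,s_n)$ and the speeds $v=(v_1,\dots,v_n)$. Set $p_i=-V'(s_i)\ge0$ for $i=2,\dots,n$, and $p_1=p_{n+1}=0$. For $i=1,\dots,n$, define the speed error, the net force and the gain by

$$u_i=v_i-v^*,\qquad F_i=p_{i+1}-p_i,\qquad k_i=\mu+g(F_i)\ge\mu .$$

Model (2.6) of [1] then reads

$$\dot s_i=v_{i-1}-v_i\quad(i=2,\dots,n),\qquad \dot v_i=F_i-k_iu_i\quad(i=1,\dots,n). \tag{2.3}$$

Its right-hand side is locally Lipschitz on the open set $D=(L,+\infty)^{n-1}\times\Re^n$. The state space and the set of equilibria are, respectively,

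$$\Omega=(L,+\infty)^{n-1}\times[0,v_{\max}]^n,\qquad S=[\lambda,+\infty)^{n-1}\times\{v^*\}^n.$$

### *2.2. Stability Analysis*

Define on $D$ the energy and the weighted momentum

$$H=\frac12|u|^2+\sum_{i=2}^nV(s_i),\qquad M=\lambda\sum_{i=1}^n i\,v_i .$$

For any numbers $z_1,\dots,z_n$, summation by parts gives $\sum_{i=1}^nz_iF_i=\sum_{i=2}^n(z_{i-1}-z_i)p_i$. The choices $z_i=u_i$ and $z_i=i$ yield

$$\dot H=-\sum_{i=1}^nk_iu_i^2\le-\mu|u|^2, \tag{2.4}$$

$$\dot M=-\lambda\sum_{i=2}^np_i-\lambda\sum_{i=1}^n i\,k_iu_i . \tag{2.5}$$

Thus $\dot H$ detects the speed errors, while $\dot M$ detects the forces. Before combining the two identities, we record that the model is well posed.

**Proposition 2.1:** *Every solution of (2.3) that starts in $\Omega$ exists and remains in $\Omega$ for all $t\ge0$.*

The next statement is the key step.

**Theorem 2.2:** *There are continuous non-decreasing functions $A,B:\Re_+\to[1,+\infty)$, given by (4.2) below, with the following property. For every $r\ge0$, the function $E=(A(r)+2M)H$ satisfies*

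$$H\le E\le B(r)H,\qquad \dot E\le-H^2 \tag{2.6}$$

*at all points of $\Omega$ where $H\le r$.*

Integrating (2.6) gives the main theorem.

**Theorem 2.3:** *Let $W:\Omega\to\Re_+$ be any function such that*

$$H\le W\le\kappa(H)H\quad\text{on }\Omega \tag{2.7}$$

*for some continuous non-decreasing $\kappa:\Re_+\to(0,+\infty)$. Then there is $a\in K_\infty$ such that every solution of (2.3) starting in $\Omega$ exists in $\Omega$ for all $t\ge0$ and satisfies*

$$a\big(dist((s(t),v(t)),S)\big)\le W(s(t),v(t))\le\sigma\big(W(s(0),v(0)),t\big),\quad\text{for all }t\ge0, \tag{2.8}$$

*where $\sigma\in KL$ is given by*

$$\sigma(r,t)=\kappa(r)B(r)^2\,\frac{r}{1+rt}. \tag{2.9}$$

The simplest choice is $W=H$ with $\kappa\equiv1$. Theorem 2.3 of [1] is estimate (2.8), with an unspecified $\sigma$, for the function $W$ of [1, Theorem 2.2]. That function satisfies (2.7), so the theorem above contains the result of [1] in full. To avoid relying on [1] even for the existence of this $W$, we also prove the following statement.

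**Proposition 2.4:** *For each $\beta>0$ there is a non-decreasing $R\in C^1(\Re_+;(0,+\infty))$ such that*

$$W=R(H)H+\sum_{i=2}^n4^ip_iu_i$$

*satisfies (2.7) with $\kappa=2R$. Moreover,*

$$\dot W\le-\beta\mu|u|^2-\frac14\sum_{i=2}^n4^ip_i^2\quad\text{on }\Omega. \tag{2.10}$$

This is [1, Theorem 2.2] with $1/4$ in place of $1/8$. Inequality (2.10) plays no part in our proof of (2.8), and is included only to recover that theorem as well.

Finally, we obtain the remaining conclusions of [1, Theorem 2.1], together with the convergence of the spacings.

**Corollary 2.5:** *Every solution of (2.3) starting in $\Omega$ converges to a point of $S$ and satisfies*

$$s_i(t)\le\max(\lambda,s_i(0))+\mu^{-1}v_{\max},\quad\text{for all }t\ge0,\ i=2,\dots,n. \tag{2.11}$$

*In particular, $v_i(t)\to v^*$ and $V(s_i(t))\to0$ as $t\to+\infty$.*

**Remarks: (i)** The existence of the limits of the spacings was left undecided in [1]; see Remark (ii) after Theorem 2.3 there.

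**(ii)** With $W=H$, estimate (2.8) gives $H\le B(r)^2/t$ for $t>0$, where $r$ is the initial energy. If $r$ and the other parameters are fixed, then $B(r)=O(n^3)$.

## 3. An Illustrative Example

The following example is not used in the proofs. It shows that no rate $t^{-\theta}$ with $\theta>1$ holds for the energy for all potentials satisfying (2.1).

Let $n=2$, $q\ge3$, $m\in(L,\lambda)$ and

$$V(x)=\big((\lambda-x)^+\big)^q+\frac{\big((m-x)^+\big)^3}{x-L}.$$

The second term is convex, being a product of non-negative, non-increasing convex functions, and (2.1) holds. Take $u(0)=0$, and take $s_2(0)\in(m,\lambda)$ so close to $\lambda$ that $V''<\mu^2/8$ on $[s_2(0),\lambda]$. Put $y=\lambda-s_2$ and $w=u_1-u_2=-\dot y$.

By (2.3), $u_1\ge0\ge u_2$ at all times. Hence $w\ge0$ and $\dot w\le2p_2-\mu w$. While $y>0$, we have $p_2=qy^{q-1}>0$. The quantity $w-4p_2/\mu$ is initially negative. At any of its zeros with $y>0$, its derivative is at most $-2p_2+16\mu^{-2}V''(s_2)p_2<0$. It therefore stays negative, and so

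$$\dot y\ge-4q\mu^{-1}y^{q-1}\quad\text{while }y>0.$$

Thus $y^{2-q}$ grows at most linearly, and $y$ never vanishes. Consequently $H\ge y^q\ge\varepsilon(1+t)^{-q/(q-2)}$ for some $\varepsilon>0$. The exponent $q/(q-2)$ tends to $1$ as $q\to+\infty$.

## 4. Proofs of Main Results

Let $\rho:\Re_+\to(L,\lambda]$ be the inverse of the restriction of $V$ to $(L,\lambda]$. It is continuous and decreasing, with $\rho(0)=\lambda$. Define the continuous non-decreasing function

$$\varphi(r)=\mu+\max\{g(x):|x|\le|V'(\rho(r))|\}.$$

**Lemma 4.1:** *At every point of $D$ where $H\le r$, and for all indices $i$,*

$$s_i\ge\rho(r),\qquad |u|\le\sqrt{2r},\qquad k_i\le\varphi(r). \tag{4.1}$$

**Proof of Lemma 4.1:** Each term of $H$ is at most $r$, which gives the first two bounds. By convexity, every $p_i$ then lies in $[0,|V'(\rho(r))|]$. Hence $|F_i|\le|V'(\rho(r))|$, which gives the third. ◁

**Proof of Proposition 2.1:** Consider the maximal solution in $D$, and let $r$ be its initial energy. By (2.4), the bounds (4.1) hold along it. In particular $\dot s$ is bounded, so on bounded time intervals the solution stays in a compact subset of $D$. It therefore exists for all $t\ge0$. By (2.2),

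$$v_i\le0\ \Rightarrow\ \dot v_i\ge F_i+k_iv^*>0,\qquad v_i\ge v_{\max}\ \Rightarrow\ \dot v_i\le F_i-k_i(v_{\max}-v^*)<0 .$$

Hence $v_i$ cannot leave $[0,v_{\max}]$. ◁

**Proof of Theorem 2.2:** Set

$$c(r)=\sqrt r+\lambda n^{3/2}\varphi(r),\qquad A(r)=1+\mu^{-1}c(r)^2,\qquad B(r)=A(r)+2\lambda n^2v_{\max}. \tag{4.2}$$

Fix $r$ and omit it from the notation. On $\Omega$ we have $0\le M\le\lambda n^2v_{\max}$, so $H\le E\le BH$.

By convexity, $0=V(s_i+\lambda)\ge V(s_i)-\lambda p_i$. Summing over $i$ gives $\lambda\sum_ip_i\ge H-\frac12|u|^2$. At points where $H\le r$, identity (2.5), the Cauchy–Schwarz inequality and (4.1) therefore give

$$\dot M\le-H+\tfrac12|u|^2+\lambda n^{3/2}\varphi\,|u|\le-H+c|u|.$$

Using (2.4) and $\mu(A+2M)\ge c^2$, we conclude that

$$\dot E=(A+2M)\dot H+2H\dot M\le-c^2|u|^2+2c|u|H-2H^2=-H^2-(H-c|u|)^2 .$$

This proves (2.6). ◁

**Proof of Theorem 2.3:** The solution exists in $\Omega$ by Proposition 2.1. Write $H(t)$, $W(t)$, $E(t)$ for the values along it, with $r=W(0)$ in the definition of $E$. By (2.4) and (2.7), $H(t)\le r$ for all $t\ge0$. So (2.6) gives

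$$\dot E\le-E^2/B^2,\qquad E(0)\le Br,\qquad\text{where }B=B(r)\ge1.$$

If $E(t)>0$, then $E>0$ on $[0,t]$, and $\frac{d}{dt}(1/E)\ge B^{-2}$ on that interval. Hence

$$\frac1{E(t)}\ge\frac1{Br}+\frac t{B^2}\ge\frac{1+rt}{B^2r}.$$

Thus $E(t)\le B^2r/(1+rt)$, and this is also true if $E(t)=0$. Since $W(t)\le\kappa(r)H(t)\le\kappa(r)E(t)$, the right inequality in (2.8) follows. The function (2.9) is of class $KL$, because $r/(1+rt)$ is of class $KL$ and $\kappa B^2$ is positive, continuous and non-decreasing.

For the left inequality, compare $(s,v)\in\Omega$ with the point of $S$ whose spacings are $\max(s_i,\lambda)$. By (4.1),

$$dist((s,v),S)\le b(H),\qquad\text{where } b(h)=\big(2h+n(\lambda-\rho(h))^2\big)^{1/2}.$$

Since $b\in K_\infty$ and $H\le W$, we may take $a=b^{-1}$. ◁

This completes the proof of the *KL* estimate. The two remaining proofs are condensed versions of the corresponding computations in [1], except for the last step of Corollary 2.5.

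**Proof of Proposition 2.4:** Let $G=\sum_{i=2}^n4^ip_iu_i$, and define

$$N(r)=1+\varphi(r)+\max_{[\rho(r),\lambda]}V'',\qquad R(r)=1+\beta+4^{n+1}(1+\mu^{-1})\int_r^{r+1}N(l)^2\,dl .$$

The function $N$ is continuous and non-decreasing. So $R$ is $C^1$ and non-decreasing, and the integral is at least $N(r)^2$. Below, $N$ and $R$ are evaluated at $H$.

By (4.1), $p_i^2=-2\int_{s_i}^{\infty}V'V''\,dx\le2NV(s_i)$. Hence

$$|G|\le4^n\sum_{i=2}^n\tfrac12(p_i^2+u_i^2)\le4^nNH\le(R-1)H,$$

which gives (2.7) with $\kappa=2R$.

For (2.10), two applications of $xy\le x^2/4+y^2$ give

$$\frac{d}{dt}(p_iu_i)=V''(s_i)(u_i-u_{i-1})u_i-k_ip_iu_i+p_ip_{i+1}-p_i^2\le3N^2|u|^2-\tfrac12p_i^2+p_{i+1}^2 .$$

Multiplying by $4^i$, summing and using $p_{n+1}=0$, we get

$$\dot G\le4^{n+1}N^2|u|^2-\frac14\sum_{i=2}^n4^ip_i^2 .$$

By (2.4) and $R'\ge0$, the derivative of $R(H)H$ is at most $-\mu R|u|^2$. Since $\mu R\ge\beta\mu+4^{n+1}N^2$, inequality (2.10) follows. ◁

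**Proof of Corollary 2.5:** Theorem 2.3 with $W=H$ gives $H(t)\to0$. By (4.1), $u(t)\to0$ and $\liminf_{t\to+\infty}s_i(t)\ge\lambda$. Fix $i\in\{2,\dots,n\}$ and put

$$\delta(\tau)=\sup_{l\ge\tau}\big(u_{i-1}(l)^++(-u_i(l))^+\big).$$

Then $\delta(\tau)\le v_{\max}$, and $\delta(\tau)\to0$ as $\tau\to+\infty$. We claim that

$$s_i(t)\le\max(\lambda,s_i(\tau))+\mu^{-1}\delta(\tau),\quad\text{for all }t\ge\tau\ge0. \tag{4.3}$$

We may assume $s_i(t)>\lambda$. Let $t_0$ be the smallest number in $[\tau,t]$ such that $s_i\ge\lambda$ on $[t_0,t]$. Then $s_i(t_0)\le\max(\lambda,s_i(\tau))$. On $[t_0,t]$ we have $p_i=0$, so $\dot u_{i-1}\le-k_{i-1}u_{i-1}$ and $\dot u_i\ge-k_iu_i$. Both gains are at least $\mu$, so integrating these inequalities gives

$$\dot s_i(l)=u_{i-1}(l)-u_i(l)\le\delta(\tau)e^{-\mu(l-t_0)},\quad\text{for }l\in[t_0,t].$$

One more integration proves (4.3).

The case $\tau=0$ gives (2.11). Now take in (4.3) the upper limit as $t\to+\infty$, and then the lower limit as $\tau\to+\infty$. We obtain

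$$\limsup_{t\to+\infty}s_i(t)\le\max\Big(\lambda,\liminf_{\tau\to+\infty}s_i(\tau)\Big)=\liminf_{\tau\to+\infty}s_i(\tau).$$

So $s_i$ has a limit, which is at least $\lambda$ and is finite by (2.11). ◁

## 5. Conclusions

The *KL* estimate of [1] follows from summation by parts, the tangent-line inequality for the potential and the completion of a square. The argument needs no additional hypothesis, and it gives an explicit *KL* function with the rate $1/t$. It uses the free ends of the string through the boundary conditions $p_1=p_{n+1}=0$. On a ring road, identity (2.5) acquires a term of the opposite sign, so the proof does not apply there as it stands.
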